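# Weights and Fault Tolerance in Asymmetric k-Center: A (log\* k + O(1))-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asymmetric *weighted* $k$-center problem, distances obey only the directed triangle inequality, and the total weight of the centers is limited by a budget. Gørtz and Wirth gave an $O(\log^* n)$-approximation for this problem. We improve the ratio to $\log^* k+10$, where $k$ is the number of centers in an optimal solution.

We then obtain ratio $\log^* k+O(1)$ for the more general weighted *$p$-neighbor* problem, in which every non-center needs $p$ centers nearby. The result holds for all $p\le k$, and it respects both the budget and a bound of $k$ centers. Even for unit weights, the earlier $O(\log^* k)$ algorithm needed $2k$ centers and $p\le n/k$. If the centers must also have $p$ centers nearby, the ratio falls to $\log^* k-\log^* p+O(1)$.

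All the algorithms are deterministic and run in polynomial time. For $p\le\sqrt n$, their ratios are optimal up to an additive constant unless $NP\subseteq DTIME(n^{\log\log n})$.

## 1 Introduction

Suppose a city is choosing sites for ambulance stations, and wants the longest response time to be as short as possible. Hills and one-way roads make the drive from a station to a house differ from the drive back. Land costs more in some districts than in others, and the budget is fixed. The nearest ambulance may also be out on a call, so each house should be close to several stations. This paper shows that the last two complications, prices and backup, add only a constant to the approximation ratio that the first one already forces.

**Definition 1 ($k$-Center).** *The input is a set $V$ of $n$ vertices, an integer $k\le n$, and distances $d_{uv}\in[0,\infty]$ with $d_{vv}=0$ and $d_{uv}\le d_{ux}+d_{xv}$. We seek a set $S$ of at most $k$ centers that minimizes the radius $\max_{v\in V}\min_{u\in S}d_{uv}$.*

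For symmetric distances the best possible ratio is 2, unless $P=NP$ [5, 7]. For asymmetric distances, Panigrahy and Vishwanathan [10] achieved $O(\log^* n)$, and Archer [1] used linear programming to achieve $O(\log^* k)$. Chuzhoy et al. [3] proved that a ratio of $\log^* n-O(1)$ is out of reach unless $NP\subseteq DTIME(n^{\log\log n})$.

**Variants of the $k$-Center Problem.** In the *weighted* problem a budget on total weight replaces the bound on the number of centers. Its symmetric version has a 3-approximation, due to Hochbaum and Shmoys [6], and this is tight [3]. For the asymmetric version, the best bound we know of is the $O(\log^* n)$ of Gørtz and Wirth [4]. Their algorithm performs its rounds of greedy covering in the seventh power of a threshold graph, so every round adds 7 to the ratio. They mention, but do not treat, the variant that limits both the weight and the number of centers.

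In the *$p$-neighbor* problem each non-center needs $p$ nearby centers. In the *$p$-all-neighbor* problem the centers need them too. Krumke [9], Chaudhuri et al. [2] and Khuller et al. [8] developed constant-factor algorithms for the symmetric setting. For the asymmetric $p$-neighbor problem with unit weights and $p\le n/k$, Gørtz and Wirth [4] obtained ratio $O(\log^* k)$ with $2k$ centers, or $O(\log k)$ with $k$ centers.

### Results and Organization

Table 1 compares our bounds with the earlier ones.

**Table 1.** Ratios for asymmetric problems. The lower bounds assume $NP\not\subseteq DTIME(n^{\log\log n})$ and hold for unit weights. †For unit weights and $p\le n/k$. ‡For $p\le\sqrt n$.

| Problem | Earlier [4] | Here | Lower bound |
|---|---|---|---|
| weighted | $O(\log^* n)$ | $\log^* k+10$ | $\log^* n-O(1)$ [3] |
| weighted $p$-neighbor | $O(\log k)$, or $O(\log^* k)$ with $2k$ centers † | $\log^* k+O(1)$ | $\log^* n-O(1)$ ‡ |
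| weighted $p$-all-neighbor | not treated | $\log^* k-\log^* p+O(1)$ | $\log^* n-\log^* p-O(1)$ ‡ |

Section 2 fixes notation, and Section 3 recalls the techniques on which we build. Section 4 proves the ratio $\log^* k+10$ for the weighted problem (Theorem 1). It combines ideas from [1, 4, 10] so that all but two rounds add just 1 to the ratio.

Section 5 treats the two fault-tolerant problems (Theorem 2). The main new ingredient is a growth lemma: after a suitable reduce phase, every remaining vertex has, within a constant number of steps, eight times as many optimal centers as it still needs. This surplus lets us round without exceeding either limit. The additive constants, 188 and 189, do not depend on $p$, and we have not tried to optimize them. Section 6 derives the last two lower bounds in the table from the theorem of Chuzhoy et al.

## 2 Definitions

As is usual for bottleneck problems [6], we *guess* the optimal radius $R$. That is, we try every finite distance, abandon any run in which a step cannot be carried out, and return the best feasible output. Only the run with the correct guess needs to be analyzed. If the optimum is infinite there is nothing to prove.

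**Definition 2 (Restricted Graph).** *The digraph $G_R$ has an arc $(u,v)$ whenever $d_{uv}\le R$. Let $\delta(u,v)$ be the least number of arcs on a path from $u$ to $v$ in $G_R$, and put*
$$\Gamma_i^-(v)=\{u:\delta(u,v)\le i\},\qquad \Gamma_i^+(v)=\{u:\delta(v,u)\le i\}.$$

Both sets contain $v$, and the notation extends to sets of vertices by taking unions. By the triangle inequality, $\delta(u,v)\le i$ implies $d_{uv}\le iR$. For a function $y$ on $V$ we write $y(S)$ for its sum over $S$.

**Definition 3 (Covering and Serving).** *A set $S$ $i$-covers $v$ if it meets $\Gamma_i^-(v)$. It $i$-serves $v$ if $|S\cap\Gamma_i^-(v)|\ge p$. It covers or serves a set if it does so for every member.*

In Section 4 we have $p=1$, and the two notions agree.

**Definition 4 (Replacement).** *A set $S'$ $s$-replaces $S$ if every vertex of $S$ belongs to $S'$ or is $s$-served by $S'$.*

In that case $B\cup S'$ also $s$-replaces $B\cup S$, for any set $B$.

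**Lemma 1 (Replacement).** *If $S$ $\rho$-serves $v$ and $S'$ $s$-replaces $S$, then $S'$ $(\rho+s)$-serves $v$.*

*Proof.* If $S\cap\Gamma_\rho^-(v)\subseteq S'$, the claim is immediate. Otherwise $S'$ $s$-serves some $u\in\Gamma_\rho^-(v)$, and $\Gamma_s^-(u)\subseteq\Gamma_{\rho+s}^-(v)$. □

**Definition 5 (Iterated Logarithm).** *Let $\tau_0=1$ and $\tau_{i+1}=2^{\tau_i}$. Then $\log^* x$ is the least $i$ with $x\le\tau_i$.*

## 3 Asymmetric *k*-Center Review

Panigrahy and Vishwanathan [10] call $x$ a *center capturing vertex* (CCV) if $\Gamma_1^-(x)\subseteq\Gamma_1^+(x)$. Their *reduce* phase opens CCVs and charges each to a different optimal center. What remains can be covered, at a constant radius, with half of the remaining centers. Their *augment* phase finds a cover that is too large, then a smaller cover of that cover, and so on. The saving from the reduce phase allows this process to end with at most $k$ centers. Gørtz and Wirth [4] handle weights by opening the lightest in-neighbor of each CCV and by measuring covers by their weight.

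Archer [1] starts the augment phase from a set whose size depends only on $k$. The next lemma is his argument, in the form that we need.

**Lemma 2 (Priming).** *Let $k,s\ge1$ be integers and $A\subseteq V$. Let $y\ge0$ have support $Y$ and satisfy $y(V)\le k$. Suppose that $y(\Gamma_s^-(u))\ge1$ for all $u\in A\cup(Y\cap\Gamma_s^-(A))$. Then in polynomial time we can find a set $Q\subseteq Y$ with $|Q|\le k^2$ that $2s$-covers $A$.*

*Proof.* Start with $Q=\emptyset$ and $Z=Y\cap\Gamma_s^-(A)$. The set $Z$ will only shrink, so at all times
$$\sum_{x\in Y}y_x\,y(Z\cap\Gamma_s^+(x))=\sum_{u\in Z}y_u\,y(\Gamma_s^-(u))\ge y(Z).$$
Hence some $x\in Y$ has $y(Z\cap\Gamma_s^+(x))\ge y(Z)/k$. While $y(Z)\ge1$, add such an $x$ to $Q$ and delete $\Gamma_s^+(x)$ from $Z$. There are at most $k^2$ steps, because $k(1-1/k)^{k^2}\le ke^{-k}<1$.

At the end, each $v\in A$ has $y(\Gamma_s^-(v))\ge1>y(Z)$. So some vertex of $Y\cap\Gamma_s^-(v)$ was deleted, and $Q$ $2s$-covers $v$. □

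In place of greedy covering we use randomized rounding with alteration (see Srinivasan [12]), made deterministic by conditional expectations (see Raghavan [11]).

**Lemma 3 (Rounding).** *Let $S\subseteq V$, let $c\ge0$ be rational vertex costs, and let $q\in[0,1]^V$ be rational. Let $T$ contain each vertex $u$ independently with probability $q_u$. Say that $v$ fails if $v\notin T$ and $T$ does not $s$-serve $v$. If each $v\in S$ fails with probability at most $\varepsilon$, then in deterministic polynomial time we can find a set $S'$ that $s$-replaces $S$ and satisfies*
$$c(S')\le\sum_u c(u)q_u+\varepsilon\,c(S),\qquad \{u:q_u=1\}\subseteq S'\subseteq S\cup\{u:q_u>0\}.$$

*Proof.* Let $S'$ consist of $T$ and the vertices of $S$ that fail. This set always $s$-replaces $S$, and its expected cost is at most the stated bound.

The expectation can be computed exactly in polynomial time. Indeed, the probability that $v$ fails is $1-q_v$ times the sum of the coefficients of $\xi^0,\dots,\xi^{p-1}$ in
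$$\prod_{u\in\Gamma_s^-(v)\setminus\{v\}}(1-q_u+q_u\xi).$$
The expectation is affine in each $q_u$. We can therefore set the fractional coordinates to 0 or 1, one at a time, without increasing it. □

## 4 Asymmetric Weighted *k*-Center

We first consider stations that have prices but need no backup, so $p=1$.

**Definition 6 (Weighted $k$-Center).** *Given positive rational weights $w$ and a budget $W$, find a set $S$ with $w(S)\le W$ whose radius is minimum.*

Fix an optimal solution $O$ and let $k=|O|$. This number is not part of the input, so we guess it along with $R$. The set $O$ 1-covers $V$.

In outline, the reduce phase leaves a set of *active* vertices, each with one optimal center within one step and two within three steps. We record both facts in one linear program. The first fact drives $\log^* k$ rounds that each add 1 to the radius, and these bring the weight within a constant factor of the remaining budget. The second fact is used only in two closing rounds, which remove that factor.

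For the reduce phase, greedily choose a maximal set $X$ of CCVs whose sets $\Gamma_1^-(x)$ are pairwise disjoint. Let $C$ consist of one lightest vertex from each of these sets, and put
$$D=\Gamma_1^-(X),\qquad B=\Gamma_3^+(D),\qquad A=V\setminus B,\qquad W'=W-w(C).$$
The vertices of $A$ are the active ones.

**Lemma 4 (Two Centers Nearby).** *The set $C$ 5-covers $B$. The set $O'=O\setminus D$ has weight at most $W'$, 1-covers $\Gamma_1^-(A)$, and has at least two vertices in $\Gamma_3^-(v)$ for every $v\in A$.*

*Proof.* The vertex chosen from $\Gamma_1^-(x)$ 1-covers $x$, and $x$ 1-covers $\Gamma_1^-(x)$. So $C$ 2-covers $D$ and 5-covers $B$. The set $O$ meets each of the disjoint sets $\Gamma_1^-(x)$, so $w(C)\le w(O\cap D)$ and $w(O')\le W'$.

Let $v\in A$. As $\Gamma_3^-(v)$ avoids $D$, the set $O'$ 1-covers all of $\Gamma_2^-(v)$. Take $o\in O'\cap\Gamma_1^-(v)$. Since $\Gamma_1^-(o)$ avoids $D$ and $X$ is maximal, $o$ is not a CCV. Thus some $u\in\Gamma_1^-(o)$ is not 1-covered by $o$. A different vertex of $O'$ 1-covers $u$, and that vertex lies in $\Gamma_3^-(v)$. □

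If $A$ is empty we return $C$. Otherwise $W'>0$, and we find $y\in[0,1]^V$ such that
$$
\begin{aligned}
&y(V)\le k,\qquad \sum_u w(u)y_u\le W',\qquad y_u=0\ \text{ whenever } w(u)>W',\\
&y(\Gamma_1^-(u))\ge1\quad(u\in\Gamma_1^-(A)),\qquad y(\Gamma_3^-(v))\ge2\quad(v\in A).
\end{aligned}\tag{1}
$$
By Lemma 4, the indicator vector of $O'$ is a solution.

During the augment phase we treat the vertices of $B$ as free centers. They are exchanged for $C$ only once, at the end.

**Lemma 5 (Recursive Rounding).** *Suppose we are given a solution of (1), an integer $h\ge1$, and a set $S$ such that $w(S)\le h^2W'$ and $B\cup S$ $\rho$-covers $V$. Then in polynomial time we can find a set of weight at most $W$ that $(\rho+\log^* h+8)$-covers $V$.*

*Proof.* A *round* has parameters $s\in\{1,3\}$ and $\lambda>0$. It first deletes $S\cap B$ from $S$, which leaves $B\cup S$ unchanged. It then applies Lemma 3 with $c=w$ and $q_u=\min(1,\lambda y_u)$, and takes the result as the new $S$. By Lemma 1, the radius of $B\cup S$ grows by at most $s$.

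The random set $T$ misses any given set $Z$ with probability at most $e^{-\lambda y(Z)}$. So by (1), a round changes a bound $w(S)\le\alpha W'$ according to
$$\alpha\mapsto\lambda+\alpha e^{-\lambda}\quad(s=1),\qquad\qquad \alpha\mapsto\lambda+\alpha e^{-2\lambda}\quad(s=3).$$

Let $\ell=\log^* h$, so that initially $\alpha\le\tau_\ell^2$. For $i=\ell-1,\dots,0$, perform a round with $s=1$ and $\lambda=1.4\,\tau_i$. Since $e^{1.4}>4$, this round turns the bound $\tau_{i+1}^2=4^{\tau_i}$ into $1.4\,\tau_i+1$, which is at most $\tau_i^2$ when $i\ge1$. After these $\ell$ rounds we have $\alpha\le2.4$, and this also holds if $\ell=0$.

Next perform a round with $s=3$ and $\lambda=0.8$. Now $\alpha\le0.8+2.4e^{-1.6}<1.3$, and $B\cup S$ $(\rho+\ell+3)$-covers $V$.

A last round, with $s=3$ and $\lambda=0.5$, gives a set $S'$ that 3-replaces $S\cap A$ and has weight at most $(0.5+1.3/e)W'<W'$. The set $C\cup S'$ has weight at most $W$, and by Lemma 4 it 5-replaces $B\cup S$. Lemma 1 completes the proof. □

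It remains to supply the starting set.

**Theorem 1 (Approximation of Weighted $k$-Center).** *The asymmetric weighted $k$-center problem has a deterministic polynomial-time algorithm with ratio $\log^* k+10$, where $k$ is the least number of centers in an optimal solution.*

*Proof.* Guess $R$ and $k$, and run the reduce phase. If $A=\emptyset$, then $C$ is a 5-approximation. Otherwise solve (1) and apply Lemma 2 with $s=1$. The resulting set $Q$ has at most $k^2$ vertices, each of weight at most $W'$, and $B\cup Q$ 2-covers $V$. Now apply Lemma 5 with $S=Q$, $h=k$ and $\rho=2$. □

## 5 Asymmetric Weighted *p*-Neighbor *k*-Center

We now require backup, and we limit both the number and the weight of the centers.

**Definition 7 (Weighted $p$-Neighbor and $p$-All-Neighbor $k$-Center).** *We are given positive rational weights $w$, a budget $W$, and integers $1\le p\le k\le n$. A set $S$ is affordable if $|S|\le k$ and $w(S)\le W$. Let $d_p(S,v)$ be the $p$th smallest of the distances $d_{uv}$ with $u\in S$, or $\infty$ if $|S|<p$. The $p$-neighbor problem asks for an affordable $S$ minimizing $\max_{v\notin S}d_p(S,v)$. The $p$-all-neighbor problem takes the maximum over all $v\in V$.*

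Fix an optimal solution $O$ of either problem. In both cases $O$ is affordable and 1-serves $V\setminus O$.

There are two new difficulties. Some vertices cannot be served at all and must be opened. More seriously, the argument of Lemma 4 finds only one spare center, whereas we need a surplus proportional to the demand. We begin with the first difficulty. Call the vertices of
$$F=\{v:|\Gamma_1^-(v)|<p\}$$
*forced*.

**Lemma 6 (Forced Centers).** *We have $F\subseteq O$, and $O$ 2-serves $V\setminus F$. In the all-neighbor problem, $F=\emptyset$.*

*Proof.* No set 1-serves a forced vertex, which gives the first and last claims. Let $v\notin F$. If $\Gamma_1^-(v)\subseteq O$, then $O$ 1-serves $v$. Otherwise $O$ 1-serves some $u\in\Gamma_1^-(v)\setminus O$, and hence 2-serves $v$. □

### The Reduce Phase

**Definition 8 (Weak CCV).** *For $x\notin F$ let $N(x)=\Gamma_2^-(x)\setminus F$. We call $x$ a weak CCV if $N(x)\subseteq\Gamma_{118}^+(x)$.*

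Greedily choose a maximal set $X$ of weak CCVs whose sets $N(x)$ are pairwise disjoint, and let $D$ be the union of these sets. Form $C$ by taking, for each $x\in X$, the $\max(0,\,p-|F\cap\Gamma_2^-(x)|)$ lightest vertices of $N(x)$. Put
$$U=V\setminus(F\cup D),\qquad O'=O\cap U,\qquad k'=k-|F\cup C|,\qquad W'=W-w(F\cup C).$$
The *deficit* of a vertex $v$ is $r(v)=p-|F\cap\Gamma_{62}^-(v)|$. The active set and its complement are
$$A=\{v\in U:\ r(v)\ge1\text{ and }\Gamma_{62}^-(v)\cap D=\emptyset\},\qquad B=V\setminus A.$$

**Lemma 7 (Reduction).** *The set $C$ is well defined, $|O'|\le k'$, and $w(O')\le W'$. Moreover, $F\cup C$ 182-serves $B\setminus F$.*

*Proof.* By Lemma 6, the set $O$ has at least $p-|F\cap\Gamma_2^-(x)|$ vertices in $N(x)$, for each $x\in X$. These sets are disjoint. Thus $C$ exists, $|C|\le|O\cap D|$, and $w(C)\le w(O\cap D)$. As $F\subseteq O$, the bounds on $O'$ follow.

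Let $v\in B\setminus F$. If $r(v)\le0$, then $F$ 62-serves $v$. Otherwise $\Gamma_{62}^-(v)$ meets $N(x)$ for some $x\in X$, so $\delta(x,v)\le118+62$. Since $F\cup C$ 2-serves $x$, it 182-serves $v$. □

The next lemma provides the surplus. In the absence of weak CCVs, each optimal center has a close predecessor that it cannot reach quickly. We show that, in any group of optimal centers, one of these predecessors is far from more than half of the group. Moving to that predecessor therefore reveals centers that have not been counted.

**Lemma 8 (Growth).** *Every $v\in A$ satisfies $|O'\cap\Gamma_{62}^-(v)|\ge8r(v)+8$.*

*Proof.* Write $r=r(v)\ge1$. We prove, for $i=0,\dots,15$, that
$$|O'\cap\Gamma_{2+4i}^-(u)|\ \ge\ r+i\,\frac{r+1}{2}\qquad\text{for all }u\in\Gamma_{60-4i}^-(v)\setminus F.\tag{2}$$
Taking $i=15$ and $u=v$ then gives at least $8.5r+7.5\ge8r+8$ centers.

Let $i=0$. The set $\Gamma_2^-(u)$ contains at least $p$ vertices of $O$, by Lemma 6. It lies inside $\Gamma_{62}^-(v)$, so it contains at most $p-r$ vertices of $F$ and none of $D$. This proves (2) for $i=0$.

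Now assume (2) for some $i\le14$. Put $j=2+4i\le58$, and let $u\in\Gamma_{56-4i}^-(v)\setminus F$. By the case $i=0$, there is a set $P\subseteq O'\cap\Gamma_2^-(u)$ with $|P|=r$. For $x\in P$, the nonempty set $N(x)$ lies in $\Gamma_{60}^-(v)$ and so avoids $D$. By the maximality of $X$, the vertex $x$ is not a weak CCV. Choose $\pi(x)\in N(x)$ with
$$\delta(x,\pi(x))>118.$$

Form an auxiliary digraph on $P$, with an arc from $x'$ to $x$ whenever $\delta(x',\pi(x))\le j$. It has no loops. It also has no pair of opposite arcs, since such a pair would give
$$\delta(x,\pi(x))\le\delta(x,\pi(x'))+\delta(\pi(x'),x')+\delta(x',\pi(x))\le j+2+j\le118.$$
So it has at most $r(r-1)/2$ arcs, and some $x\in P$ has indegree at most $(r-1)/2$. For this $x$, at least $(r+1)/2$ vertices of $P$ lie outside $\Gamma_j^-(\pi(x))$.

We have $\pi(x)\notin F$ and $\delta(\pi(x),u)\le4$. Hence the induction hypothesis applies to $\pi(x)$, and gives at least $r+i(r+1)/2$ vertices of $O'$ inside $\Gamma_j^-(\pi(x))$. Both $P$ and $\Gamma_j^-(\pi(x))$ are contained in $\Gamma_{j+4}^-(u)$. Adding the two counts proves (2) for $i+1$. □

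### The Augment Phase

Assume that $A\neq\emptyset$. Then $O'\ne\emptyset$, so $k'$ and $W'$ are positive. Find $y\in[0,1]^V$ such that
$$y_u=1\ \ (u\in F\cup D),\qquad y(U)\le k',\qquad\sum_{u\in U}w(u)y_u\le W',\tag{3}$$
$$y(\Gamma_2^-(v))\ge p\qquad(v\notin F),\tag{4}$$
$$\sum_{u\in\Gamma_1^-(v)\setminus\{v\}}\min(y_u,\,1-y_v)\ \ge\ p\,(1-y_v)\qquad(v\in A),\tag{5}$$
$$y(U\cap\Gamma_{62}^-(v))\ge8r(v)+8\qquad(v\in A).\tag{6}$$
This becomes a linear program when each minimum is replaced by a variable bounded above by both of its arguments. The indicator vector of $O\cup D$ is a solution. Constraints (3), (4) and (6) follow from Lemmas 6–8, and (5) holds because $O$ 1-serves $V\setminus O$.

We merge the two limits into one cost:
$$c(u)=\frac12\left(\frac1{k'}+\frac{w(u)}{W'}\right)\quad(u\in U),\qquad c(u)=0\quad(u\notin U).$$
Then $\sum_uc(u)y_u\le1$. Any subset of $U$ of cost at most $1/2$ has at most $k'$ vertices and weight at most $W'$, so our target is cost $1/2$.

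**Lemma 9 (Starting Set).** *In polynomial time we can find $S\subseteq A$ with $c(S)\le k^2$ such that $B\cup S$ 6-serves $A$.*

*Proof.* Let $z$ equal $y$ on $U$ and 0 elsewhere, so that $z(V)\le k$. Let $v\in A$ and $u\in U\cap\Gamma_2^-(v)$. The set $\Gamma_2^-(u)\subseteq\Gamma_{62}^-(v)$ avoids $D$ and contains at most $p-1$ forced vertices. So (4) gives $z(\Gamma_2^-(u))\ge1$. Lemma 2, applied to $z$ with $s=2$, now yields a set $Q\subseteq U$ of at most $k^2$ vertices that 4-covers $A$.

For $x\in Q$ let $h_x=\max(0,\,p-|\Gamma_2^-(x)\setminus U|)$. By (4), $y(U\cap\Gamma_2^-(x))\ge h_x$. Since $y\le1$, the set $U\cap\Gamma_2^-(x)$ has at least $h_x$ vertices, and its $h_x$ cheapest vertices cost at most $\sum_uc(u)y_u\le1$ in total. Together with $V\setminus U\subseteq B$, they 2-serve $x$. Let $S$ be the union of these sets over $x\in Q$, intersected with $A$. □

We use the following form of the Chernoff bound. Let $M$ be a sum of independent indicator variables with mean at least $\mu$. Let $r\ge1$ be an integer and let $\theta\ge1$. Markov's inequality, applied to $\theta^{-M}$, gives
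$$\Pr[M<r]\le\theta^{r-1}\,\mathbb E[\theta^{-M}]\le\theta^{r-1}e^{-(1-1/\theta)\mu}.\tag{7}$$

**Lemma 10 (One Round).** *Let $t\ge1$ be an integer, and let $S\subseteq A$ have $c(S)\le10\cdot4^t$. In polynomial time we can find $S'\subseteq A$ with $c(S')\le10t^2$ such that $B\cup S'$ 1-replaces $B\cup S$.*

*Proof.* Apply Lemma 3 with $s=1$ and $q_u=\min(1,2\lambda y_u)$, where $\lambda=2t+2$. We claim that each $v\in S$ fails with probability at most $e^{1-\lambda}$.

If $y_v\ge1/2$, then $v$ is certain to be in $T$. Otherwise, dividing (5) by $1-y_v>1/2$ gives
$$\sum_{u\in\Gamma_1^-(v)}\min(1,2y_u)\ge p.$$
Let $H=\{u\in\Gamma_1^-(v):q_u=1\}$ and $r=p-|H|$. If $r\le0$, then $v$ is certain to be served. If $r\ge1$, the displayed inequality gives $2y(\Gamma_1^-(v)\setminus H)\ge r$. So the number of vertices of $T$ in $\Gamma_1^-(v)\setminus H$ has mean at least $\lambda r$. By (7) with $\theta=\lambda$, the vertex $v$ fails with probability at most
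$$\lambda^{r-1}e^{-(\lambda-1)r}=e^{1-\lambda}\bigl(\lambda e^{1-\lambda}\bigr)^{r-1}\le e^{1-\lambda},$$
as claimed.

The set returned by Lemma 3 therefore costs at most
$$2\lambda+10\cdot4^te^{1-\lambda}=4t+4+\frac{10}{e}\left(\frac4{e^2}\right)^t\le4t+4+\frac{40}{e^3}<4t+6\le10t^2.$$
Let $S'$ be its intersection with $A$. □

After repeating this round, we spend the surplus in a single closing round. When every deficit is large, the closing round fails so rarely that the repetition can stop early.

**Theorem 2 (Approximation with Fault Tolerance).** *For all $1\le p\le k$, with $p$ part of the input, there are deterministic polynomial-time algorithms that return an affordable set and have ratio*

*(a) $\log^* k+188$ for the asymmetric weighted $p$-neighbor $k$-center problem;*

*(b) $\log^* k-\log^* p+189$ for the asymmetric weighted $p$-all-neighbor $k$-center problem.*

*Proof.* Guess $R$ and run the reduce phase. If $A=\emptyset$, then by Lemma 7 the set $F\cup C$ is affordable and 182-serves $V\setminus F$. This suffices in both cases, since $F=\emptyset$ in case (b). So assume $A\ne\emptyset$, and solve (3)–(6).

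Let $\ell=\log^* k$. Put $a=0$ in case (a), and $a=\max(0,\log^* p-1)$ in case (b). Then $a\le\ell$, and we claim that
$$\tau_a^2\le2^{r(v)-1}\qquad\text{for all }v\in A.\tag{8}$$
This is clear if $a=0$. If $a>0$ we are in case (b), so $r(v)=p\ge\tau_a+1$. The inequality $t^2\le2^t$ holds for every positive integer $t\neq3$, and in particular for $t=\tau_a$. This proves (8).

Lemma 9 gives a set of cost at most $k^2\le10\tau_\ell^2$. Apply Lemma 10 with $t=\tau_i$ for $i=\ell-1,\dots,a$, recalling that $\tau_{i+1}^2=4^{\tau_i}$. We obtain $S\subseteq A$ with $c(S)\le10\tau_a^2$. By Lemma 1, the set $B\cup S$ $(6+\ell-a)$-serves $A$.

For the closing round, apply Lemma 3 with $s=62$ and
$$q_u=1\ \ (u\in F),\qquad q_u=0\ \ (u\in D),\qquad q_u=\tfrac38y_u\ \ (u\in U).$$
A vertex $v\in S$ with deficit $r$ can fail only if $T$ has fewer than $r$ vertices in $U\cap\Gamma_{62}^-(v)$. By (6), the expected number of such vertices is at least $3r+3$. By (7) with $\theta=4$, and then (8), the probability of failure is at most
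$$4^{r-1}e^{-\frac94(r+1)}=e^{-9/2}\bigl(4e^{-9/4}\bigr)^{r-1}\le\frac{2^{1-r}}{80}\le\frac1{80\tau_a^2}.$$
Here we used $e^{9/2}>80$ and $e^{9/4}>8$. We thus get a set $S'$ that 62-replaces $S$, with $F\subseteq S'\subseteq F\cup U$ and
$$c(S')\le\frac38+\frac{10\tau_a^2}{80\tau_a^2}=\frac12.$$

Return $C\cup S'=F\cup C\cup(S'\cap U)$. It is affordable, because $S'\cap U$ has at most $k'$ vertices and weight at most $W'$. It contains $F$, and by Lemma 7 it 182-serves $B\setminus F$. Hence it 182-replaces $B\cup S$, and by Lemma 1 it $(188+\ell-a)$-serves $A$.

So every forced vertex is a center, and every other vertex is $(188+\ell-a)$-served. This proves (a). In case (b) there are no forced vertices and $a\ge\log^* p-1$, which proves (b). □

## 6 Inapproximability Results

We rely on the following theorem of Chuzhoy et al. [3]: *there is a constant $\gamma_0$ such that, unless $NP\subseteq DTIME(n^{\log\log n})$, no polynomial-time algorithm approximates asymmetric $k$-center on $m$ vertices within $\log^* m-\gamma_0$.* Here and below, a ratio is required to hold for all sufficiently large instances.

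Unit weights are a special case of weights, and $k\le n$. So under the same assumption, Theorem 1 is optimal up to an additive constant. We now show the same for Theorem 2.

In this section $p(n)$ is any integer function with $1\le p(n)\le\sqrt n$ that is computable in time polynomial in $n$. We consider instances with $n$ vertices, unit weights, $W=k$, and $p=p(n)$. Both reductions turn a $k$-center instance on $m$ vertices into an instance on $n=(m+1)^2$ vertices. Thus $p\le m+1$, and $\log^* n\le\log^* m+1$ for $m\ge6$.

### Asymmetric *p*-Neighbor *k*-Center

**Theorem 3.** *Unless $NP\subseteq DTIME(n^{\log\log n})$, the asymmetric $p$-neighbor problem with unit weights and $p=p(n)\le\sqrt n$ has no polynomial-time approximation within $\log^* n-\gamma_0-1$.*

*Proof.* Pad the $k$-center instance to $n-p+1$ vertices with copies of one vertex, at distance 0 from it in both directions. This does not change the optimum. Add $p-1$ *sources*. Each source has distance 0 to every non-source, and the distance to it from any other vertex is infinite. The triangle inequality still holds. Allow $k+p-1$ centers.

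A solution of finite radius must contain every source. Each non-center then has $p-1$ sources at distance 0 and needs exactly one more center. So the radius of the solution equals the ordinary radius of its non-source centers, of which there are at most $k$. The stated ratio would therefore give ratio $\log^* m-\gamma_0$ for $k$-center. □

### Asymmetric *p*-All-Neighbor *k*-Center

Sources are of no use here, because they too would have to be served. Instead, the reduction uses the algorithm of Section 4.

**Theorem 4.** *Unless $NP\subseteq DTIME(n^{\log\log n})$, the asymmetric $p$-all-neighbor problem with unit weights and $p=p(n)\le\sqrt n$ has no polynomial-time approximation within $\log^* n-\log^* p-\gamma_0-10$.*

*Proof.* Suppose that an algorithm achieves this ratio, and call the ratio $f$. Necessarily $f\ge1$. Given a $k$-center instance on $m$ vertices, guess $R$ and run the reduce phase of Section 4 with unit weights and $W=k$. We show how to obtain ratio $f+\log^* p+9$. If $A=\emptyset$, then $C$ already has ratio at most 5. So assume $A\neq\emptyset$, in which case $W'\ge1$.

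Add to $G_R$ a root with an arc to every vertex of $B$, and take shortest-path distances. By Lemma 4, the root and $O'$ form a set of at most $W'+1$ vertices that 1-covers this graph. Replace each of the $m+1$ vertices by $m+1$ copies at mutual distance 0, and allow $p(W'+1)$ centers. Opening $p$ copies of the root and of each vertex of $O'$ shows that this all-neighbor instance has optimum at most 1.

Run the supposed algorithm, and let $S$ be the set of original vertices that have an opened copy. Then
$$|S|\le p(W'+1)\le2pW'\le(p+1)^2W'.$$
Every original vertex is reached within $\lfloor f\rfloor$ steps from $S$ or from the root. Every path from the root to an original vertex passes through $B$, so $B\cup S$ $\lfloor f\rfloor$-covers $V$.

Solve (1) and apply Lemma 5 to the original instance, with $h=p+1$. This gives at most $k$ centers, with ratio at most
$$f+\log^*(p+1)+8\ \le\ f+\log^* p+9\ =\ \log^* n-\gamma_0-1\ \le\ \log^* m-\gamma_0.$$
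By the theorem of Chuzhoy et al., $NP\subseteq DTIME(n^{\log\log n})$. □

## References

[1] A. Archer. Two $O(\log^* k)$-approximation algorithms for the asymmetric $k$-center problem. In *Proc. IPCO*, LNCS 2081, pages 1–14, 2001.

[2] S. Chaudhuri, N. Garg, and R. Ravi. The $p$-neighbor $k$-center problem. *Inform. Process. Lett.*, 65:131–134, 1998.

[3] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^* n$-hard to approximate. *J. ACM*, 52:538–551, 2005.

[4] I. L. Gørtz and A. Wirth. Asymmetry in $k$-center variants. In *Proc. APPROX–RANDOM*, LNCS 2764, pages 59–70, 2003. Journal version in *Theoret. Comput. Sci.*, 361:188–199, 2006.

[5] D. Hochbaum and D. Shmoys. A best possible heuristic for the $k$-center problem. *Math. Oper. Res.*, 10:180–184, 1985.

[6] D. Hochbaum and D. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33:533–550, 1986.

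[7] W. Hsu and G. Nemhauser. Easy and hard bottleneck location problems. *Discrete Appl. Math.*, 1:209–216, 1979.

[8] S. Khuller, R. Pless, and Y. Sussmann. Fault tolerant $K$-center problems. *Theoret. Comput. Sci.*, 242:237–245, 2000.

[9] S. Krumke. On a generalization of the $p$-center problem. *Inform. Process. Lett.*, 56:67–71, 1995.

[10] R. Panigrahy and S. Vishwanathan. An $O(\log^* n)$ approximation algorithm for the asymmetric $p$-center problem. *J. Algorithms*, 27:259–268, 1998.

[11] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci.*, 37:130–143, 1988.

[12] A. Srinivasan. New approaches to covering and packing problems. In *Proc. 12th SODA*, pages 567–576, 2001.
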